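# Sensitivity Based Synchronization and the Limits of Coupling Functions for Learning in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority based synchronization accelerates learning in games by letting several agents move at once when a set of coupling functions certifies that they do not interfere. We ask how much can be gained by optimizing these functions, and how much by replacing them. We construct a potential game with $n$ agents and two actions each in which every valid choice of coupling functions shortens the time to near-optimal play, from a given initial profile, by a factor of only $O(\log^3 n)$. A factor $\Omega(\sqrt n)$ is attainable in the same game. We then determine the attainable factor for binary log-linear learning in potential games whose action constraints are symmetric, connected, and depend only on the agent's own action. If at most $s$ agents can unilaterally change the gain of any move at any profile, a memoryless synchronization keeps the stationary distribution exactly and multiplies the spectral gap by $\Omega(n/s)$ at every noise level. In the worst case, this order is optimal among synchronizations whose simultaneous moves could be made one at a time with the same gains. All bounds count rounds and do not charge for computation or communication within a round.

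## I. Introduction

Many cooperative control problems can be cast as potential games and solved by log-linear learning or its binary variant, whose long-run behavior favors the maximizers of the potential [2], [3]. These rules revise one agent per round, and unrestricted simultaneous revisions can change the long-run outcome [3]. Koochakzadeh and Yazıcıoğlu [1] gave a general remedy. Each agent is assigned a state-dependent set of coupled agents, and it moves only when it wins a random priority contest in that set. They proved that the stochastically stable states are unchanged and observed faster convergence in simulations. They also pointed out that the coupling functions are not unique and should be chosen as small as possible.

In this paper, we show that no such choice captures all of the available parallelism, and we determine how much is available in the worst case. A coupling set must protect an agent against every joint deviation of the agents outside it. We compare this requirement with the *sensitivity* $s$ of the game, which is the largest number of agents that can individually change the gain of one move at one profile. For binary log-linear learning (BLLL) with symmetric, connected constraints on each agent's own action, we prove the following.

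1. There is a game with two actions per agent and $s=O(\sqrt n)$ in which, at low noise and from a given profile, BLLL reaches 97% of the optimal potential in expectation within $10n$ rounds. The method of [1] needs $\Omega(n/\log^3 n)$ rounds for all valid coupling functions, while the method proposed here needs $O(\sqrt n)$ (Theorem 4.3).
2. In every game of sensitivity at most $s$, the proposed method has exactly the stationary distribution of BLLL and a spectral gap that is $\Omega(n/s)$ times that of BLLL. Nothing is assumed about the noise level or the strength of the interactions (Theorem 3.6).
3. The order $n/s$ cannot be improved in general if simultaneous moves must be executable one at a time with unchanged gains, as they are in [1] (Theorem 3.7).

The closest results come from distributed sampling. On a fixed interaction graph of degree $\Delta$, updating a random independent set preserves the Gibbs distribution and mixes in $O(\Delta\log n)$ rounds under Dobrushin's condition [4]. Our sparse random activation follows [5]. One can also replay the asynchronous trajectory using local clocks. This gains a factor of order $n/\Delta$ over long runs, and more under bounds on the worst-case influences [6], [7]. Lee [8] showed that resampling $k$ random coordinates *jointly* multiplies the gap by $\Omega(k)$. In our method each agent makes its own BLLL decision, and no fixed sparse graph is needed: the game in item 1 has $\Delta=\Omega(n)$. We know of no earlier comparison like item 2 for a memoryless rule with individual decisions, even on a fixed graph. The example adapts Rubinstein's separation of sensitivity from block sensitivity [9].

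Section II fixes the setting. Section III gives the algorithm and the matching bounds on its speed-up. Section IV presents the example, and Section V concludes.

## II. Preliminaries

### A. Markov Chains and Variances

Let $P$ be a finite Markov chain that is reversible with respect to $\mu$. Its *Dirichlet form* and *spectral gap* are

$$\mathcal E(f)=\frac12\sum_{a,a'}\mu(a)P(a,a')\big(f(a)-f(a')\big)^2,\qquad \gamma=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\operatorname{Var}_\mu f}.$$

The minimum is attained by an eigenfunction with eigenvalue $1-\gamma$, and $1/\gamma$ is the *relaxation time* [11].

If $f$ is a function of independent random variables $x_1,\dots,x_k$, and each $f_j$ is a function that does not depend on $x_j$, then

$$\sum_j\operatorname{Var}\big(\mathbb E[f\mid x_j]\big)\le\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}(f\mid x_{-j})\le\sum_j\mathbb E(f-f_j)^2. \tag{1}$$

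The first inequality follows from orthogonality. The others are the Efron–Stein inequality [12, Sec. 3.1].

### B. Games

The agents are $I=\{1,\dots,n\}$, and the finite action space is $A=A_1\times\dots\times A_n$, with $|A|\ge2$. From action $a_i$, agent $i$ may move to any action in a set $C_i(a_i)$ that contains $a_i$. Throughout, we assume that $c\in C_i(a_i)$ implies $a_i\in C_i(c)$, and that these moves connect $A_i$. Unconstrained games and the coverage game of [1] satisfy these assumptions.

A *move* at $a$ is a pair $(i,c)$ with $c\in C_i(a_i)$. Its *gain* is $U_i(c,a_{-i})-U_i(a)$. The game has a potential $\phi$, so the gain equals $\phi(c,a_{-i})-\phi(a)$.

**Definition** *(Sensitivity).* An agent $j\ne i$ *affects* the move $(i,c)$ at $a$ if some feasible unilateral deviation of $j$ from $a$ changes the gain of that move. The game has *sensitivity at most* $s$ if every move at every profile is affected by at most $s$ agents. We always take $s\ge1$.

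In a round of BLLL, a uniformly chosen agent $i$ draws a trial action from $C_i(a_i)$, each with probability $q_i(a_i)=1/|C_i(a_i)|$. If the gain is $z$, it switches with probability $\lambda(z)=1/(1+e^{-z/\epsilon})$, where $\epsilon>0$ is the noise. From now on, $P$, $\mathcal E$ and $\gamma$ refer to this chain. Let

$$\mu(a)\propto e^{\phi(a)/\epsilon}\prod_i|C_i(a_i)|.$$

An *edge* is a pair $e=\{a,a'\}$ of distinct profiles that differ by a move of one agent $i$. Its weight

$$w_e=\mu(a)\,q_i(a_i)\,\lambda\big(\phi(a')-\phi(a)\big)$$

is the same when computed from either end. Hence $P$ is reversible with respect to $\mu$, and

$$n\,\mathcal E(f)=\sum_{e=\{a,a'\}}w_e\big(f(a)-f(a')\big)^2. \tag{2}$$

Testing a nonconstant function of a single agent's action gives $n\gamma\le2$.

### C. Priority Based Synchronization

In [1], the sets $I_i^c(a)\ni i$ are *valid coupling functions* if membership is symmetric and the following holds at every $a$. Whichever feasible action $i$ takes, no feasible joint deviation of the agents outside $I_i^c(a)$ changes the utility or the feasible actions of $i$.

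In each round, every agent independently draws an intended action from its update policy. An agent that intends to switch abstains with probability $\kappa$ (the inertia), and otherwise bids a uniform random priority. A bidder moves if its bid is the highest in $I_i^c(a)$.

**Definition** *(Serializable Transition).* A transition from $a$ is *serializable* if the moving agents can be ordered so that each has the same gain after its predecessors have moved as it had at $a$.

Priority based synchronization makes only serializable transitions.

Every agent that affects a move of $i$ belongs to $I_i^c(a)$, so one may always take $s=\max_{i,a}|I_i^c(a)|$. The sensitivity can be far smaller. Suppose that each of $n\ge3$ agents names a partner, and that two agents both earn a positive value when they name each other. A move is affected only by the old and the new partner, so $s=2$. However, validity forces $I_i^c(a)=I$.

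On the other hand, it is not enough to guard against the agents that affect a move. With binary actions and $\phi=a_1+a_2+a_3-4a_1a_2a_3$, nobody affects any move at $(0,0,0)$. Yet the three improving moves together lower the potential.

## III. Main Results

### A. Proposed Synchronization

Fix a profile $a$ and trial actions $b_j\in C_j(a_j)$ for all agents. For $T\subseteq I$, let $a^T$ be the profile in which the agents in $T$ play their trial actions and the others play as in $a$. For $i\neq j$, define

$$\delta_i(T)=\phi(a^{T\cup\{i\}})-\phi(a^{T\setminus\{i\}}),\qquad \delta_{ij}(T)=\delta_i(T\cup\{j\})-\delta_i(T\setminus\{j\}).$$

Then $\delta_{ij}=\delta_{ji}$. Since moves are reversible, sensitivity at most $s$ implies

$$\big|\{j\ne i:\delta_{ij}(T)\ne0\}\big|\le s\quad\text{for all } i \text{ and } T. \tag{3}$$

The proposed algorithm first selects a sparse random set of agents. It then checks for interference only inside that set.

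> **Algorithm 1** (Sensitivity based synchronization of BLLL)
>
> **Input:** noise $\epsilon>0$, wake-up probability $p\in(0,1)$. In each round:
>
> 1. Each agent $i$ draws $b_i$ uniformly from $C_i(a_i)$.
> 2. Each agent independently wakes with probability $p$. Let $S$ be the set of awake agents.
> 3. The awake agents announce their trial actions.
> 4. An agent $i\in S$ is *free* if $\delta_i(T)=\delta_i(\emptyset)$ for all $T\subseteq S$.
> 5. Each free agent independently switches to $b_i$ with probability $\lambda(\delta_i(\emptyset))$. The other agents stay.

By line 4, the transitions are serializable in any order. We write $P'$, $\mathcal E'$ and $\gamma'$ for the resulting chain, its Dirichlet form and its gap.

The trial actions of sleeping agents are used only in the analysis. Let $\omega_j=b_j$ if $j$ is awake and $\omega_j=\bot$ otherwise. Given $a$, the variables $\omega_j$ are independent. Let $\omega^j$ denote $\omega$ with agent $j$ put to sleep.

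### B. Relating the Two Chains

For $f:A\to\mathbb R$, let $Z(a,\omega)=\mathbb E[f(a^+)\mid a,\omega]$, where $a^+$ is the next profile under Algorithm 1.

**Lemma 3.1.** *The chain $P'$ is irreducible, aperiodic and reversible with respect to $\mu$. Moreover,*

$$\sum_a\mu(a)\operatorname{Var}_\omega Z(a,\omega)\le\mathcal E'(f). \tag{4}$$

*Proof.* An agent that wakes alone is free, and with positive probability nobody wakes. This gives irreducibility and aperiodicity.

Draw $a$ from $\mu$, run one round, and let $X=\{a^T:T\subseteq S\}$. The pair $(S,X)$ and a starting point $y\in X$ determine the trial actions of the awake agents. So the probability of starting at $y$ and obtaining $(S,X)$ is

$$\mu(y)\,p^{|S|}(1-p)^{n-|S|}\prod_{j\in S}q_j(y_j).$$

As a function of $y\in X$, this is proportional to $e^{\phi(y)/\epsilon}$.

An awake agent is free exactly when the potential difference between its two actions is constant on $X$. Thus the set $K$ of free agents is determined by $(S,X)$, and

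$$\phi(a^T)=\phi(a^{T\setminus K})+\sum_{i\in T\cap K}\delta_i(\emptyset)\qquad\text{for } T\subseteq S.$$

Consequently, given $\mathcal G=(S,X,a_{-K})$, the actions $a_i$ for $i\in K$ are independent, and they have the distributions from which line 5 samples. Hence $a$ and $a^+$ are conditionally independent and identically distributed given $\mathcal G$. This proves reversibility. It also gives $Z(a,\omega)=\mathbb E[f(a)\mid\mathcal G]$ and

$$\mathcal E'(f)=\mathbb E\operatorname{Var}\big(f(a)\mid\mathcal G\big)=\mathbb E\big(f(a)-Z(a,\omega)\big)^2. \tag{5}$$

Conditioning the last expression on $a$ yields (4). ∎

For a move $(i,c)$ at $a$, let $F_{a,i,c}$ be the event that $i$ is asleep but would be free if it woke with trial action $c$. If $e=\{a,a'\}$ is an edge with $a'=(c,a_{-i})$, then $F_{a,i,c}$ and $F_{a',i,a_i}$ consist of the same outcomes $\omega$, with the same probabilities. We denote this event by $F_e$.

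**Lemma 3.2.** *For every $f$,*

$$p\sum_{e=\{a,a'\}}w_e\,\mathbb E\Big[\mathbf 1_{F_e}\big(Z(a,\omega)-Z(a',\omega)\big)^2\Big]\le\mathcal E'(f)\le np\,\mathcal E(f).$$

*Proof.* We apply (1) conditionally on $\mathcal G$ to the variables $a_i$, $i\in K$, and then use (5).

Fix $(a,\omega)$ and a free agent $i$ with trial action $c\ne a_i$. Put $a'=(c,a_{-i})$, $e=\{a,a'\}$ and $\theta=\lambda(\phi(a')-\phi(a))$. Since $i$ is free, $\delta_{ji}(T)=\delta_{ij}(T)=0$ for all $T\subseteq S$ and $j\in S\setminus\{i\}$. Therefore, at both $(a,\omega^i)$ and $(a',\omega^i)$, the free agents are exactly $K\setminus\{i\}$, and their gains are unchanged. The two values of $\mathbb E[f\mid\mathcal G,a_i]$ are thus $Z(a,\omega^i)$ and $Z(a',\omega^i)$. So agent $i$ contributes

$$\theta(1-\theta)\big(Z(a,\omega^i)-Z(a',\omega^i)\big)^2$$

to the leftmost sum in (1).

As $\omega$ ranges over the outcomes in which $i$ is free with trial action $c$, the outcome $\omega^i$ ranges over $F_e$. Moreover, $\Pr(\omega)\ge p\,q_i(a_i)\Pr(\omega^i)$. After averaging over $a\sim\mu$, the end $a$ of the edge $e$ therefore has coefficient at least $p\,w_e(1-\theta)$, and the end $a'$ has coefficient at least $p\,w_e\theta$. Adding the two proves the lower bound.

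In the Efron–Stein sum, agent $i$ contributes $\theta(1-\theta)(f(a)-f(a'))^2$. It is free with trial action $c$ with probability at most $p\,q_i(a_i)$. The same summation and (2) give the upper bound. ∎

### C. Interference among the Awake Agents

We next show that the events $F_e$ are likely and only weakly correlated. We need an auxiliary count of minimal sets.

A function $h$ on the subsets of $V$ has *sensitivity at most* $\sigma$ if, at every set, at most $\sigma$ elements change $h$ when added or removed. A random subset of *density* $r$ contains each element independently with probability $r$. The proof below combines the pointwise noise stability of [10] with a second moment argument in the spirit of [14]. A related bound for disjoint sets appears in [13].

**Lemma 3.3.** *Let $h:2^V\to\{0,1\}$ have sensitivity at most $\sigma$, where $\sigma\ge1$, and let $R\subseteq V$ have density $r=1/(9\sigma)$. Let $M_l$ be the number of inclusion-minimal sets with $h=1$ that have size $l$. Then, for $l\ge1$,*

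$$M_l\,r^l\le64^l\,\Pr\big(h(R)=1\big).$$

*Proof.* If $R'$ has density $r$ in a set disjoint from $T$, then

$$\Pr\big(h(T\cup R')\ne h(T)\big)\le\frac{\sigma r}{1-r}\le\frac18. \tag{6}$$

To see this, insert the elements at independent exponential times of rate one and stop at time $-\ln(1-r)\le r/(1-r)$. The value of $h$ changes at rate at most $\sigma$.

We use induction on $l$ and may assume $M_l>0$. Let $Y=\{j\in R:h(R\setminus\{j\})\ne h(R)\}$. Call a minimal set $B$ of size $l$ *good* if

$$B\subseteq R,\qquad h(R)=1,\qquad Y\subseteq B,\qquad |Y|\ge l/2.$$

Given $B\subseteq R$, the set $B$ is good unless one of the following occurs.

- We have $h(R)=0$. By (6), this has probability at most $1/8$.
- More than $l/2$ elements $j\in B$ satisfy $h(R\setminus\{j\})=1$. By minimality and (6), each does so with probability at most $1/8$. By Markov's inequality, this event has probability at most $1/4$.
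- The set $Y\setminus B$ is nonempty. Whether $j\notin B$ is sensitive at $R$ is independent of whether $j\in R$. So the conditional mean of $|Y\setminus B|$ is at most $r\sigma\le1/8$.

Hence the number $W$ of good sets satisfies $\mathbb EW\ge M_lr^l/2$.

Two good sets $B,B'$ both contain $Y$, so $T=B\cap B'$ has size at least $l/2$. The set $B'\setminus T$ is minimal for the function $h(T\cup\cdot)$ and has size $k=l-|T|\le l/2$. By induction (trivially if $k=0$), there are at most $(64/r)^k\le8^lr^{-k}$ such sets. Also, $B\cup B'\subseteq R$ has probability $r^{l+k}$. Summing over $B$ and its at most $2^l$ subsets $T$ gives $\mathbb EW^2\le M_lr^l16^l$. Therefore

$$\Pr\big(h(R)=1\big)\ge\Pr(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac{M_lr^l}{4\cdot16^l}\ge\frac{M_lr^l}{64^l}.\qquad∎$$

For the rest of this subsection, the game has sensitivity at most $s$ and $p\le10^{-4}/s$. With $\sigma=2s$, we have $64p/r=1152sp\le1/8$, so Lemma 3.3 gives

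$$M_l\,p^l\le8^{-l}\Pr\big(h(R)=1\big)\qquad(l\ge1). \tag{7}$$

For fixed $a$ and $b$, let $\mathcal B_i$ be the family of minimal sets $B$ with $\delta_i(B)\ne\delta_i(\emptyset)$. These sets are nonempty and exclude $i$. An awake agent $i$ is free exactly when $S$ contains none of them. Also define

$$d_j(S)=\big|\{k\ne j:\ \delta_{jk}(T)\ne0\text{ for some }T\subseteq S\}\big|.$$

**Lemma 3.4.** *Fix $a$ and $b$, and let $S$ have density $p$. For all agents $i,j$, all $l\ge1$ and all $B\subseteq I$,*

$$p^l\,\big|\{B'\in\mathcal B_i:|B'|=l\}\big|\le8^{-l},\qquad \mathbb E\,d_j(S\cup B)\le2^{|B|+1}s.$$

*In particular, an awake agent is free with probability at least $6/7$ whatever the trial actions are, and $\Pr(F_e)\ge3/4$ for every edge $e$.*

*Proof.* By (3), the indicator of $\delta_i(T)\ne\delta_i(\emptyset)$ has sensitivity at most $s$. So (7) gives the first bound. The final claims follow from $\sum_{l\ge1}8^{-l}=1/7$ and $(1-p)\cdot 6/7\ge3/4$.

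For the second bound, fix $T_0\subseteq B$. For $k\ne j$ and $T\subseteq I\setminus B$, let $h_k(T)$ be the indicator of $\delta_{jk}(T_0\cup T)\ne0$. It is determined by two values of $\delta_j$, so its sensitivity is at most $2s$. By (3), $\sum_kh_k\le s$ at every set. By (7), the expected number of $k$ for which $h_k=1$ at some subset of $S\setminus B$ is at most

$$\sum_k\Big(h_k(\emptyset)+\sum_{l\ge1}8^{-l}\Pr\big(h_k(R)=1\big)\Big)\le s+\frac s7\le2s.$$

Summing over the $2^{|B|}$ choices of $T_0$ completes the proof. ∎

**Lemma 3.5.** *For every profile $a$ and every real function $H$ of $\omega$,*

$$\sum_i\sum_{c\in C_i(a_i)}q_i(a_i)\operatorname{Cov}\big(H,\mathbf 1_{F_{a,i,c}}\big)^2\le2s\operatorname{Var}H.$$

*Proof.* For a move $u=(i,c)$, write $q_u=q_i(a_i)$ and $F_u=F_{a,i,c}$. Putting an agent to sleep cannot destroy $F_u$. Hence

$$\chi_{uj}=\mathbf 1_{F_u}(\omega^j)-\mathbf 1_{F_u}(\omega)\in\{0,1\}.$$

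Let $N_j=\sum_vq_v\chi_{vj}$, where $v$ ranges over all moves at $a$. For real numbers $z_u$, let $\Phi=\sum_uq_uz_u\mathbf 1_{F_u}$. By (1) and the Cauchy–Schwarz inequality,

$$\operatorname{Var}\Phi\le\sum_j\mathbb E\Big(\sum_uq_uz_u\chi_{uj}\Big)^2\le\sum_uq_uz_u^2\;\mathbb E\sum_j\chi_{uj}N_j. \tag{8}$$

We show that the last expectation is at most $2s$ for each $u=(i,c)$.

The moves of any one agent contribute at most $1$ to $N_j$. Now let $k\ne j$, and suppose that $\chi_{vj}=1$ for $v=(k,c')$. Then $k$ is asleep and $j$ is awake. With $b_k=c'$, the function $\delta_k$ is constant on the subsets of $S\setminus\{j\}$ but not on those of $S$. Thus $\delta_{jk}(T)\ne0$ for some $T\subseteq S$. Given $\omega$, the trial action of a sleeping agent is uniform. So the moves of $k$ contribute to $N_j$ at most

$$\Pr\big(\delta_{jk}(T)\ne0\text{ for some }T\subseteq S\ \big|\ \omega\big). \tag{9}$$

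*The term $j=i$.* Here $\chi_{ui}=1$ requires $i\in S$, while $d_i(S)$ does not depend on whether $i\in S$. By (9) and Lemma 3.4,

$$\mathbb E[\chi_{ui}N_i]\le p\,\big(1+\mathbb E\,d_i(S)\big)\le3ps.$$

*The terms $j\ne i$.* Here $\chi_{uj}=1$ requires that $i$ is asleep and $j$ is awake. We may then set $b_i=c$, which changes neither $\omega$ nor the event in (9) for any $k\notin\{i,j\}$. With this convention, $N_j\le2+\mathbb E[d_j(S)\mid\omega]$. Furthermore, $\chi_{uj}=1$ implies that $j\in B\subseteq S$ for some $B\in\mathcal B_i$. Since $\chi_{uj}$ is a function of $\omega$, and $S$ is independent of $b$, Lemma 3.4 gives

$$\begin{aligned}\mathbb E\sum_{j\ne i}\chi_{uj}N_j&\le\mathbb E_b\sum_{B\in\mathcal B_i}p^{|B|}\sum_{j\in B}\big(2+\mathbb E_S\,d_j(S\cup B)\big)\\&\le\sum_{l\ge1}8^{-l}\,l\,(2+2^{l+1}s)\le3s\sum_{l\ge1}l\,4^{-l}=\frac{4s}3.\end{aligned}$$

Together with (8), these bounds give $\operatorname{Var}\Phi\le2s\sum_uq_uz_u^2$. Finally, take $z_u=\operatorname{Cov}(H,\mathbf 1_{F_u})$. Then

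$$\Big(\sum_uq_uz_u^2\Big)^2=\operatorname{Cov}(H,\Phi)^2\le\operatorname{Var}H\cdot2s\sum_uq_uz_u^2,$$

which proves the lemma. ∎

### D. Impact on the Speed of Convergence

The upper bound in Lemma 3.2 cannot be reversed up to a constant for every $f$, because $\mathcal E'(f)$ never exceeds $\operatorname{Var}_\mu f$. We instead compare $\mathcal E'(f)$ with the asynchronous Dirichlet form of the smoothed function $P'f$. The same device underlies the detectability lemma for products of projections [15].

**Theorem 3.6.** *Consider a potential game as in Section II-B with sensitivity at most $s$. For every $\epsilon>0$ and every $0<p\le10^{-4}/s$, Algorithm 1 has the same stationary distribution as BLLL, and*

$$\frac{np}5\,\gamma\le\gamma'\le np\,\gamma.$$

*In particular, $p=10^{-4}/s$ preserves the stochastically stable states and divides the relaxation time by $\Theta(n/s)$.*

*Proof.* Lemma 3.1 gives the stationary distribution, and Lemma 3.2 gives the upper bound.

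For the lower bound, choose $f$ with $P'f=(1-\gamma')f$ and $\operatorname{Var}_\mu f=1$, so that $\mathcal E'(f)=\gamma'$. Let $g=P'f$, that is, $g(a)=\mathbb E_\omega Z(a,\omega)$. For an edge $e=\{a,a'\}$, define

$$D_e=\mathbb E\big[Z(a,\omega)-Z(a',\omega)\mid F_e\big],$$

$$\rho_e(a)=\mathbb E\big[Z(a,\omega)\mid F_e\big]-g(a)=\frac{\operatorname{Cov}\big(Z(a,\cdot),\mathbf 1_{F_e}\big)}{\Pr(F_e)}.$$

Then $g(a)-g(a')=D_e-\rho_e(a)+\rho_e(a')$.

Jensen's inequality, $\Pr(F_e)\ge3/4$ and Lemma 3.2 give

$$\sum_ew_eD_e^2\le\frac{4\gamma'}{3p}.$$

At either end $a$ of an edge of agent $i$, we have $w_e\le\mu(a)q_i(a_i)$. So Lemma 3.5 and (4) give

$$\sum_ew_e\big(\rho_e(a)^2+\rho_e(a')^2\big)\le\frac{16}9\cdot2s\sum_a\mu(a)\operatorname{Var}_\omega Z(a,\omega)\le\frac{32s}9\,\gamma'.$$

Using (2) and $(x+y+z)^2\le3(x^2+y^2+z^2)$, we obtain

$$n\gamma(1-\gamma')^2=n\gamma\operatorname{Var}_\mu g\le n\,\mathcal E(g)\le\Big(\frac4p+11s\Big)\gamma'.$$

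Since $n\gamma\le2$, the left side is at least $n\gamma-4\gamma'$. Hence $n\gamma\le(4/p+15s)\gamma'\le5\gamma'/p$. ∎

The next result shows that serializable synchronization cannot guarantee more.

**Theorem 3.7.** *Let $s\ge1$ be an integer such that $s+1$ divides $n$. There is an unconstrained potential game with actions $\{0,1\}$ and sensitivity $s$ for which the following hold at $\epsilon=1$.*

1. *Every $\mu$-reversible chain with serializable transitions has spectral gap at most $\frac{8n}{s+1}\gamma$.*
2. *From the all-zero profile, BLLL brings the expected fraction of agents playing $1$ to $0.7$ within $10n$ rounds. Every process with serializable transitions, even a centralized one with memory, needs at least $0.7(s+1)$ rounds.*

*Proof.* Split the agents into cliques of size $s+1$. Give every agent the utility

$$\phi(a)=\sum_ia_i+\frac1{2s}\sum_{\substack{i<j\\ \text{same clique}}}a_ia_j.$$

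The gain from switching to $1$ lies in $[1,3/2]$. It changes by $\pm1/(2s)$ when another member of the clique moves, and it does not depend on the other cliques. The second mover of a clique would therefore see a changed gain. So a serializable transition moves at most one agent per clique.

Under BLLL, each agent is resampled from its logit distribution with probability $1/(2n)$ per round, whatever the state. It then plays $1$ with probability at least $\lambda(1)>0.73$. Since $0.73(1-e^{-5})>0.7$, item 2 follows.

For item 1, couple two copies of BLLL that differ in one agent. Resampling that agent removes the difference. Resampling one of the other $s$ members of its clique creates a new difference with probability at most $1/(8s)$, because $\lambda'\le1/4$. The expected Hamming distance thus contracts by the factor $1-7/(16n)$. By path coupling, such a contraction implies $\gamma\ge7/(16n)$ [11, Thms. 13.1 and 14.6].

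Let $f$ count the ones in the first clique. The measure $\mu$ is log-supermodular, so the actions have nonnegative covariances by the FKG inequality [16]. Each action has variance at least $\lambda(3/2)(1-\lambda(3/2))>1/7$. Hence $\operatorname{Var}_\mu f\ge(s+1)/7$. A serializable transition changes $f$ by at most $1$, so the Dirichlet form of $f$ is at most $1/2$. The gap is therefore at most $7/(2(s+1))\le8n\gamma/(s+1)$. ∎

## IV. Example: A Game with No Small Coupling Functions

We now construct an unconstrained game with actions $\{0,1\}$ and sensitivity $O(\sqrt n)$ in which valid coupling functions remove almost all parallelism. The construction follows the pattern of Rubinstein's function [9]. We add addresses so that the same obstruction applies to every agent of a single potential game.

Let $n=2^\ell$, with $\ell$ even and large, and label the agents by the strings in $\{0,1\}^\ell$. Form $\lfloor\sqrt n/\ell\rfloor$ numbered *groups*, each consisting of $\sqrt n/2$ *teams*. The teams are disjoint. Each has a *key* of $\ell$ agents and an ordered *address* of $\ell$ further agents. The number $m$ of teams satisfies $n/(4\ell)\le m\le n/(2\ell)$. Any remaining agents belong to no team.

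A team *fires* if its key has no zeros and every other key in its group has at least two zeros. At most one team fires in each group. If no team fires, let $\psi(a)=0$. Otherwise, take the firing team in the lowest-numbered group that has one. Let $k$ be the label spelled by the actions of its address agents, and let $\psi(a)=a_k$. The utilities and the potential are

$$U_i(a)=a_i+\tfrac12\psi(a),\qquad\phi(a)=\sum_ia_i+\tfrac12\psi(a).$$

Switching to $1$ always gains at least $1/2$, and $\max\phi=n$.

**Lemma 4.1.** *For large $n$, the game has sensitivity at most $6\sqrt n$.*

*Proof.* We count the single switches that can change $\psi$. A group without a firing team can acquire one in only two mutually exclusive situations.

- One key has exactly one zero, and all other keys have at least two. Only the agent playing that zero can cause a firing.
- One key has no zeros, another has exactly one, and the rest have at least two. Only agents in the second key can cause a firing.

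This accounts for at most $\ell$ switches per group, and at most $\sqrt n$ in total.

If there is a first firing team, it can be stopped by its $\ell$ key agents and by at most two agents in each other key of its group. These are at most $\ell+\sqrt n$ agents. The only other relevant agents are its $\ell$ address agents and the addressed agent. So at most $2\sqrt n+2\ell+1\le3\sqrt n$ switches change $\psi$. A gain is determined by two values of $\psi$, which proves the lemma. ∎

Call a profile *quiet* if every key has at least three zeros and at least $m/2$ teams play only zeros.

**Lemma 4.2.** *Let $n$ be large and let $a$ be quiet. For all valid coupling functions and every agent $i$, the set $I_i^c(a)\setminus\{i\}$ contains at least $n/(10\ell)$ agents playing $0$.*

*Proof.* Whichever action $i$ takes at $a$, every key has at least two zeros and no team fires. So $U_i(1,a_{-i})-U_i(0,a_{-i})=1$.

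Take an all-zero team that does not contain $i$. Let its key switch to ones and let its address spell the label of $i$. For either action of $i$, this is now the only firing team, and $\psi$ equals the action of $i$. The utility difference becomes $3/2$. Hence this team cannot lie entirely outside $I_i^c(a)$. There are at least $m/2-1\ge n/(10\ell)$ such teams, and they are disjoint. ∎

The proof uses only utility differences, so other utilities with the same potential do not avoid the bound. It also shows that every member of such a team affects a move of $i$ at some profile. Any fixed interaction graph for the game therefore has degree $\Omega(n)$.

**Theorem 4.3.** *Start this game at the all-zero profile.*

1. *Run priority based synchronization with any valid coupling functions, any inertia, and any policy under which an agent playing $0$ intends to switch with probability at least $1/4$. This includes BLLL and log-linear learning at every noise level. With probability $1-o(1)$, uniformly in these choices, the potential is at most $n/\ell+1/2$ throughout the first $t_0=\lfloor n/(1000\,\ell^3)\rfloor$ rounds.*
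2. *Let $\epsilon\le1/10$. The expected potential is at least $0.97n$ at all times $t\ge10n$ under BLLL. The same holds at all times $t\ge6\cdot10^5\sqrt n$ under Algorithm 1 with $p=10^{-4}/(6\sqrt n)$.*

*Proof.* For item 1, give each agent $j$ an independent uniform variable $\xi_j\in[0,1]$ in each round. If $j$ intends to switch, let it abstain when $\xi_j\le\kappa$ and otherwise bid $(\xi_j-\kappa)/(1-\kappa)$. This reproduces the algorithm. Put $\tau=120\ell^2/n$, and call $j$ *lucky* in a round if $\xi_j\ge1-\tau$.

If an agent $i$ moves without being lucky, then no lucky agent in $I_i^c(a)$ intends to switch. At a quiet profile, Lemma 4.2 bounds the probability of this event by

$$(1-\tau/4)^{n/(10\ell)}\le e^{-3\ell}\le n^{-3}.$$

So, with probability at least $1-1/n$, only lucky agents move in those of the first $t_0$ rounds that begin at a quiet profile.

Call an agent *marked* if it is lucky in one of the first $t_0$ rounds. Agents are marked independently, each with probability at most $t_0\tau\le1/(8\ell)$. The following three statements hold with probability $1-o(1)$.

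- At most $n/\ell$ agents are marked, by Chebyshev's inequality.
- At least $m/2$ teams have no marked member. Indeed, the teams contain marked members independently, each with probability at most $1/4$.
- Every key has at least three unmarked members. Indeed, a given key fails with probability at most $\ell^2(8\ell)^{2-\ell}=o(1/n)$.

On these events, every profile in which only marked agents play $1$ is quiet. By induction on the rounds, the profile stays quiet and only marked agents move. Thus $\phi\le n/\ell+1/2$ up to round $t_0$.

For item 2, note that $\lambda(1/2)>0.993$ when $\epsilon\le1/10$. By Lemmas 4.1 and 3.4, under Algorithm 1 an agent playing $0$ switches with probability at least

$$p\cdot\tfrac12\cdot\tfrac67\cdot0.993\ge0.4p.$$

An agent playing $1$ switches with probability at most $0.004p$. The probability $y_t$ that a given agent plays $0$ at time $t$ therefore satisfies $y_{t+1}\le(1-0.4p)y_t+0.004p$. Hence $y_t\le e^{-0.4pt}+0.01\le0.03$ for $t\ge10/p$. The same calculation applies to BLLL with $1/n$ in place of $p$. ∎

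In this game, optimizing the coupling functions thus speeds up BLLL by a factor of at most $O(\log^3 n)$. BLLL needs $\Omega(n)$ rounds because it moves one agent at a time, so Algorithm 1 speeds it up by a factor $\Omega(\sqrt n)$.

## V. Conclusion

We showed that priority based synchronization can miss a factor of order $\sqrt n/\log^3 n$ in convergence time, however its coupling functions are chosen. For BLLL in games of sensitivity $s$, the best speed-up that serializable synchronization can guarantee is $\Theta(n/s)$. A memoryless rule attains this factor in relaxation time without changing the stationary distribution.

Several limitations remain. Theorem 3.6 compares relaxation times rather than worst-case mixing times, and its constants are large and unoptimized. It does not cover constraints that depend on other agents' actions. The test in line 4 of Algorithm 1 can be expensive for general utilities. Finally, $s$ is a maximum over all profiles. In the coverage game of [1], where many agents may crowd together, it can be of order $n$, so a bound in terms of the sensitivity at typical profiles would be useful there.
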